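# A Short Convergence Proof for the Asynchronous Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hong, Liao and Wang showed that their asynchronous distributed alternating direction method of multipliers (AD-ADMM) converges to the set of Karush-Kuhn-Tucker (KKT) points of a non-convex consensus problem under bounded delays. Their proof follows an augmented Lagrangian that need not decrease, and controls the accumulated errors by summing over delay windows. This paper gives a simpler proof of the full theorem. We count a worker's update when the worker starts computing it, rather than when the master receives it. Every worker step is then an ordinary synchronous step, and a single potential function decreases at each iteration. The same argument yields weaker parameter conditions, under which the proximal parameter grows linearly, rather than quadratically, with the maximum delay.

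## I. Introduction

### A. Background

Many learning and signal processing tasks whose data are spread over $N$ machines take the form
$$
\min_{z\in\mathbb R^n}\ F(z)\triangleq\sum_{i=1}^N f_i(z)+h(z), \tag{1}
$$
where the costs $f_i$ are smooth but possibly non-convex, and the regularizer $h$ is convex but possibly non-smooth. The distributed ADMM [2] assigns each $f_i$ to a worker and $h$ to a master. In the AD-ADMM of Chang, Hong, Liao and Wang [1], the master proceeds once some of the workers have replied. The main result of that paper, [1, Theorem 1], states that the iterates still approach the KKT set if two penalty parameters exceed explicit thresholds. Our aim is to prove this result with little more work than the synchronous case requires.

### B. Related Works

For the synchronous non-convex ADMM, Hong, Luo and Razaviyayn [3] showed that the augmented Lagrangian decreases and is bounded below. Tight parameter ranges were later obtained in [4].

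In the asynchronous setting, reference [5] treats convex problems. References [6], [7] treat non-convex problems, but their workers evaluate gradients instead of solving subproblems. Reference [8] analyzes an asynchronous Douglas-Rachford method under a probabilistic model. For the theorem considered here, the only proof we know is that of [1]. It combines a perturbed descent inequality with a separate bound on the accumulated staleness errors, a pattern that is also followed in [9].

Our argument draws on three earlier ideas. The synchronous estimates are those of [3, Lemmas 2.1–2.3], and we prove them again below. Counting an update when its computation starts is the virtual-iterate technique for asynchronous stochastic gradient methods [10]–[12]. Weights that decrease with age are familiar from Lyapunov functions for asynchronous iterations, such as those of [13], where they multiply past steps.

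### C. Contributions

We evaluate the augmented Lagrangian at the workers' *pending* messages, and add one quadratic term per worker. The resulting potential is monotone. Beyond the synchronous estimates, proving this takes one observation: replacing a stored message by a pending one changes the master's objective by an affine function.

We obtain [1, Theorem 1] with its original constants, and also its convex counterpart [1, Corollary 1]. The proof uses no lemma of [1] and no convergence result from elsewhere.

**Synopsis:** Section II fixes the notation. Section III states the algorithm and proves the theorem, using two short lemmas established in the appendices. Section IV compares the argument with the original one, and Section V concludes.

## II. Consensus Problem and Distributed ADMM

Let $\mathcal V\triangleq\{1,\dots,N\}$. Giving each worker a copy $x_i$ of the master's variable $z$ (denoted $x_0$ in [1]) turns (1) into
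$$
\min_{z,x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)+h(z)\quad\text{s.t.}\quad x_i=z\ \ \forall i\in\mathcal V. \tag{2}
$$
With multipliers $\lambda_i$, the KKT conditions of (2) are
$$
x_i=z,\quad \lambda_i=-\nabla f_i(x_i)\quad\forall i\in\mathcal V,\qquad \sum_{i=1}^N\lambda_i\in\partial h(z). \tag{3}
$$
We call $w_i=(x_i,\lambda_i)$ a *message* of worker $i$, and write $w=(w_1,\dots,w_N)$. For $\rho>0$, the augmented Lagrangian is
$$
\mathcal L_\rho(w,z)=h(z)+\sum_{i=1}^N\ell_i(w_i,z),\qquad
\ell_i(w_i,z)\triangleq f_i(x_i)+\lambda_i^T(x_i-z)+\frac\rho2\|x_i-z\|^2. \tag{4}
$$
Suppose that worker $i$ last sent $w_i$ and now receives a point $y$ from the master. Its next message $T_i(w_i,y)=(\hat x_i,\hat\lambda_i)$ is given by the usual ADMM step
$$
\hat x_i=\arg\min_{\xi\in\mathbb R^n}\ \ell_i\big((\xi,\lambda_i),y\big),\qquad \hat\lambda_i=\lambda_i+\rho(\hat x_i-y). \tag{5}
$$

## III. Asynchronous Distributed ADMM

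### A. Algorithm Description

Let $\mathcal A_k\subseteq\mathcal V$ be the set of workers whose messages arrive at iteration $k$, and let $\mathcal A_k^c=\mathcal V\setminus\mathcal A_k$. The master stores these messages, updates $z$, and returns the result to the workers in $\mathcal A_k$. The counter $d_i^k$ is the number of consecutive iterations just before $k$ that worker $i$ has missed.

> **Algorithm 1 (AD-ADMM [1]).** Given $w^0$ and $z^0$, set $d_i^0=0$ for all $i$. For $k=0,1,\dots$, let
> $$\hat w_i^k=(\hat x_i^k,\hat\lambda_i^k)=T_i\big(w_i^k,\ z^{k-d_i^k}\big)\quad\forall i\in\mathcal V, \tag{6a}$$
> $$(w_i^{k+1},d_i^{k+1})=\begin{cases}(\hat w_i^k,\ 0), & i\in\mathcal A_k,\\ (w_i^k,\ d_i^k+1), & i\in\mathcal A_k^c,\end{cases} \tag{6b}$$
> $$z^{k+1}=\arg\min_{z\in\mathbb R^n}\ \mathcal L_\rho(w^{k+1},z)+\frac\gamma2\|z-z^k\|^2. \tag{6c}$$

This is [1, Algorithm 3], where the index $k-d_i^k$ is written $\bar k_i+1$. We have only given a name, $\hat w_i^k$, to the *pending message* of each worker. It is determined as soon as the worker is sent a point, and it does not change until it arrives.

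**Assumption 1** (Bounded delay). *There is an integer $\tau\ge1$ such that $\mathcal A_k\cup\dots\cup\mathcal A_{k+\tau-1}=\mathcal V$ for every $k\geq0$.*

This is equivalent to [1, Assumption 1]. It gives
$$
d_i^k\le\tau-1,\qquad \mathcal A_k^c\subseteq\mathcal A_{k+1}\cup\dots\cup\mathcal A_{k+\tau-1}. \tag{7}
$$
We write $M\triangleq\max_k|\mathcal A_k^c|$ for the largest number of workers absent from one iteration.

### B. Convergence Analysis

**Assumption 2.** *Each $f_i:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, where $L>0$. The function $h$ is proper, convex and lower semi-continuous, and has a compact domain. The optimal value $F^\star$ of (1) is finite.*

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold, let $|\mathcal A_k|\le S$ for all $k$, and let*
$$
\rho>\frac{(1+L+L^2)+\sqrt{(1+L+L^2)^2+8L^2}}{2}, \tag{8}
$$
$$
\gamma>\frac{S(1+\rho^2)(\tau-1)^2-N\rho}{2}. \tag{9}
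$$
*Then, from any initial point, the sequence $(w^k,z^k)$ of Algorithm 1 is bounded, and all its limit points satisfy (3). In particular, its distance to the KKT set tends to zero.*

The statement in [1] further assumes twice differentiable $f_i$, the strict inequality $|\mathcal A_k|<S$, and $F^\star\le\mathcal L_\rho(w^0,z^0)<\infty$. We need none of these. The proof also covers two other parameter ranges, the first of which is [1, Corollary 1].

**Corollary 1.** *Theorem 1 remains true in each of the following cases.*

*(i) All $f_i$ are convex, and (8) is replaced by $\rho\ge\frac12\big(1+L^2+\sqrt{(1+L^2)^2+8L^2}\big)$.*

*(ii) Conditions (8) and (9) are replaced by*
$$
\rho>2L,\qquad 2\gamma+N\rho>M(\tau-1)\,\frac{\rho(\rho+L)}{\rho-2L}. \tag{10}
$$

Since $M\le N$, condition (10) asks only for linear growth of $\gamma$ in $\tau$. For example, any $\rho\ge5L$ with $\gamma=N\rho(\tau-1)$ satisfies it.

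As in the synchronous theory [4], the threshold $2L$ cannot be lowered. Take $n=1$, $f_i(x)=-Lx^2/2$ and $z^0=0$, and let $h$ be the indicator function of $\{0\}$. The only KKT point is zero, and each arrival multiplies $\lambda_i$ by $-L/(\rho-L)$. Convergence therefore fails when $L<\rho\le2L$ and $\lambda_i^0\ne0$.

### C. Proof of Theorem 1 and Corollary 1

Define
$$
a\triangleq\frac{\rho-L}{2}-\frac{L^2}{\rho},\qquad b\triangleq\rho+L,\qquad \mu\triangleq\gamma+\frac{N\rho}{2}.
$$
Each of the parameter ranges above has $\rho>L$ and $\mu>0$. We assume these inequalities and Assumptions 1 and 2 from now on. The subproblems in (5) and (6c) are then strongly convex and have unique solutions.

The first lemma concerns one worker step and involves no asynchrony.

**Lemma 1.** *Let $\hat w_i=T_i(w_i,y)$. Then*
$$
\hat\lambda_i=-\nabla f_i(\hat x_i),\qquad \ell_i(\hat w_i,z)\ge f_i(z)\quad\forall z. \tag{11}
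$$
*If also $\lambda_i=-\nabla f_i(x_i)$, then, with $u=\|\hat x_i-x_i\|$:*

*(a) $\rho\|\hat x_i-y\|=\|\hat\lambda_i-\lambda_i\|\le Lu$;*

*(b) $\ell_i(\hat w_i,y)+au^2\le\ell_i(w_i,y)$;*

*(c) the function $\ell_i(\hat w_i,\cdot)-\ell_i(w_i,\cdot)$ is Lipschitz with constant $bu$.*

The proof is in Appendix A.

Every worker arrives during the first $τ$ iterations. Hence (11) gives $\lambda_i^k=-\nabla f_i(x_i^k)$ for all $k\ge\tau$, and from then on the whole lemma applies to (6a).

Put $u_i^k\triangleq\|\hat x_i^k-x_i^k\|$ and $\delta_k\triangleq\|z^{k+1}-z^k\|$. For a constant $c>0$, define the potential
$$
V^k\triangleq\mathcal L_\rho(\hat w^k,z^k)+\sum_{i=1}^N\big(a-c\,d_i^k\big)(u_i^k)^2. \tag{12}
$$
The sum holds in reserve the decrease $au^2$ provided by Lemma 1(b). It releases $cu^2$ at each iteration in which the master moves without the new message.

**Lemma 2.** *For every $k\ge\tau$,*
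$$
V^{k+1}\le V^k-\Big(\mu-\frac{Mb^2}{4c}\Big)\delta_k^2-\big(a-c(\tau-1)\big)\sum_{i\in\mathcal A_k}(u_i^k)^2. \tag{13}
$$

The proof is in Appendix B.

**Proof of Theorem 1:** Condition (8) gives $\rho^2-(1+L+L^2)\rho-2L^2>0$, that is, $2a>1+L^2$. Condition (9) reads $2\mu>S(1+\rho^2)(\tau-1)^2$. Moreover, $(1+L^2)(1+\rho^2)\ge b^2$ by the Cauchy-Schwarz inequality, and $M\le S(\tau-1)$ by (7). Therefore
$$
4a\mu>M(\tau-1)b^2. \tag{14}
$$
Choose $c$ slightly larger than $Mb^2/(4\mu)$, so that $c(\tau-1)<a$ by (14). Both coefficients in parentheses in (13) are then positive, and so are the weights in (12).

By (11), $V^k\ge F(z^k)\ge F^\star$. Also $V^\tau<\infty$, because $z^\tau\in\operatorname{dom}h$. Thus (13) forces $\delta_k\to0$ and $\sum_{i\in\mathcal A_k}(u_i^k)^2\to0$. Since $u_i^k$ keeps its value up to and including the next arrival of worker $i$, we get $u_i^k\to0$ for every $i$. Lemma 1(a) and (7) now yield
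$$
\begin{aligned}
\|x_i^k-z^k\|&\le\|x_i^k-\hat x_i^k\|+\|\hat x_i^k-z^{k-d_i^k}\|+\|z^{k-d_i^k}-z^k\|\\
&\le\Big(1+\frac L\rho\Big)u_i^k+\sum_{j=k-\tau+1}^{k-1}\delta_j\ \longrightarrow\ 0.
\end{aligned} \tag{15}
$$

For $k\geq\tau$, the point $z^k$ lies in the compact set $\operatorname{dom}h$. By (15), the sequences $x_i^k$ and $\lambda_i^k=-\nabla f_i(x_i^k)$ are bounded too, and every limit point satisfies the first two conditions in (3). Finally, optimality in (6c) gives
$$
\sum_{i=1}^N\lambda_i^k+\rho\sum_{i=1}^N(x_i^k-z^k)-\gamma(z^k-z^{k-1})\in\partial h(z^k).
$$
The last two terms on the left tend to zero, and the graph of $\partial h$ is closed because $h$ is lower semi-continuous. So every limit point satisfies the third condition as well. $\blacksquare$

**Proof of Corollary 1:** It suffices to verify (14). In case (i), the subproblem in (5) has modulus $\rho$ instead of $\rho-L$. Both lemmas therefore hold with $a=\rho/2-L^2/\rho$. The hypothesis gives $2a\ge1+L^2$, and (14) follows as before because (9) is strict. In case (ii), the identity $2a=(\rho+L)(\rho-2L)/\rho$ turns (10) into (14). $\blacksquare$

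## IV. Comparison with the Original Proof

Both proofs rest on the synchronous estimates of [3], including the lower bound in (11). They differ in how they handle asynchrony.

The proof in [1] tracks $\mathcal L_\rho(w^k,z^k)$, so a message computed for an old point is evaluated at the current one. This creates a stale cross term in the primal step and another in the dual step. Lemma 1 of [1] bounds them at the cost of errors $\|z^k-z^{\bar k_i+1}\|^2$. Lemma 2 of [1] then expands each error into past steps and reorders a triple sum over iterations, workers and delay windows. The passage to the limit treats arrived and unarrived workers separately, and traces the latter back through their last two arrivals.

In (12), a message enters the potential at the very point for which it is computed. This has three consequences.

1. The worker estimate, Lemma 1(b), is the synchronous one and has no stale terms.
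2. The only error occurs in the master's step. It involves just the current quantities $\delta_k$ and $u_i^k$, and is absorbed in the same iteration by completing a square. No counterpart of [1, Lemma 2] is needed.
3. Every worker always has exactly one pending message, so the single estimate (15) proves consensus for all workers.

## V. Concluding Remarks

We have proved the main theorem of [1] from one descent inequality for the augmented Lagrangian at the pending messages. The network affects the parameter condition only through the product $M(\tau-1)$ in (14). We have not determined whether the resulting bound on $\gamma$ is necessary. The alternative scheme of [1, Section IV], in which the master updates the multipliers, is a different algorithm and is not considered here.

## Appendix A: Proof of Lemma 1

We use two textbook facts [14, Chapter 5]. If $f$ has an $L$-Lipschitz gradient, then
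$$
f(z)\le f(x)+\nabla f(x)^T(z-x)+\tfrac L2\|z-x\|^2\quad\forall x,z. \tag{A.1}
$$
If $g$ is proper, closed and $\sigma$-strongly convex, with minimizer $v^\star$, then
$$
g(v^\star)+\tfrac\sigma2\|v-v^\star\|^2\le g(v)\quad\forall v. \tag{A.2}
$$

Optimality in (5) reads $\nabla f_i(\hat x_i)+\lambda_i+\rho(\hat x_i-y)=0$, that is, $\hat\lambda_i=-\nabla f_i(\hat x_i)$. By (A.1) and $\rho>L$,
$$
\ell_i(\hat w_i,z)=f_i(\hat x_i)+\nabla f_i(\hat x_i)^T(z-\hat x_i)+\tfrac\rho2\|z-\hat x_i\|^2\ge f_i(z).
$$
This proves (11). Now suppose that $\lambda_i=-\nabla f_i(x_i)$.

(a) We have $\rho(\hat x_i-y)=\hat\lambda_i-\lambda_i=\nabla f_i(x_i)-\nabla f_i(\hat x_i)$, which has norm at most $Lu$.

(b) The objective in (5) is $(\rho-L)$-strongly convex. By (A.2), replacing $x_i$ by $\hat x_i$ lowers $\ell_i(\cdot,y)$ by at least $\frac{\rho-L}2u^2$. Replacing $\lambda_i$ by $\hat\lambda_i$ then raises it by $(\hat\lambda_i-\lambda_i)^T(\hat x_i-y)$, which is at most $L^2u^2/\rho$ by (a).

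(c) The terms $\frac\rho2\|z\|^2$ cancel, so the difference is affine in $z$. Its gradient is $-(\hat\lambda_i-\lambda_i)-\rho(\hat x_i-x_i)$, which has norm at most $(L+\rho)u$ by (a). $\blacksquare$

## Appendix B: Proof of Lemma 2

We pass from $V^k$ to $V^{k+1}$ by first moving $z$ and then updating the workers' terms.

The objective in (6c) is $(N\rho+\gamma)$-strongly convex, so (A.2) gives
$$
\mathcal L_\rho(w^{k+1},z^{k+1})\le\mathcal L_\rho(w^{k+1},z^k)-\mu\delta_k^2.
$$
By (6b),
$$
\mathcal L_\rho(\hat w^k,\cdot)=\mathcal L_\rho(w^{k+1},\cdot)+\sum_{i\in\mathcal A_k^c}\big[\ell_i(\hat w_i^k,\cdot)-\ell_i(w_i^k,\cdot)\big].
$$
Lemma 1(c) therefore yields
$$
\mathcal L_\rho(\hat w^k,z^{k+1})\le\mathcal L_\rho(\hat w^k,z^k)-\mu\delta_k^2+\sum_{i\in\mathcal A_k^c}b\,u_i^k\delta_k. \tag{A.3}
$$

Now keep $z^{k+1}$ fixed, and consider how the term $\ell_i(\hat w_i,z^{k+1})+(a-cd_i)u_i^2$ changes when $(\hat w_i,d_i,u_i)$ advances from index $k$ to $k+1$.

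- If $i\in\mathcal A_k^c$, then $\hat w_i$ and $u_i$ are unchanged and $d_i$ increases by one. The term decreases by $c(u_i^k)^2$.
- If $i\in\mathcal A_k$, then $d_i^{k+1}=0$, $w_i^{k+1}=\hat w_i^k$ and $\hat w_i^{k+1}=T_i(\hat w_i^k,z^{k+1})$. By Lemma 1(b), the new term is at most $\ell_i(\hat w_i^k,z^{k+1})$. The term thus decreases by at least $(a-cd_i^k)(u_i^k)^2$.

Adding these changes to (A.3), and using $d_i^k\le\tau-1$, we obtain
$$
V^{k+1}-V^k\le-\mu\delta_k^2+\sum_{i\in\mathcal A_k^c}\big[b\,u_i^k\delta_k-c(u_i^k)^2\big]-\big(a-c(\tau-1)\big)\sum_{i\in\mathcal A_k}(u_i^k)^2.
$$
Each square bracket is at most $b^2\delta_k^2/(4c)$, and there are at most $M$ of them. This proves (13). $\blacksquare$

## References

[1] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization—Part I: Algorithm and convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, 2016. arXiv:1509.02597.

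[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016. arXiv:1410.1390.

[4] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020. arXiv:1709.05747.

[5] R. Zhang and J. T. Kwok, "Asynchronous distributed ADMM for consensus optimization," in *Proc. ICML*, 2014.

[6] M. Hong, "A distributed, asynchronous and incremental algorithm for nonconvex optimization: An ADMM based approach," arXiv:1412.6058, 2014.

[7] R. Zhu, D. Niu, and Z. Li, "A block-wise, asynchronous and distributed ADMM algorithm for general form consensus optimization," arXiv:1802.08882, 2018.

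[8] Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, "FedDR—Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization," in *Proc. NeurIPS*, 2021. arXiv:2103.03452.

[9] J. Guo, G. Hug, and O. Tonguz, "Asynchronous ADMM for distributed non-convex optimization in power systems," arXiv:1710.08938, 2017.

[10] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[11] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638, 2022.

[12] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307, 2022.

[13] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," arXiv:1609.04746, 2016.

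[14] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
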